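\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{problem}{\bf Problem}[section]
\newtheorem{example}{\bf Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\hankel}[1]{\mathcal{H}_{#1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\amin}{\angle_{\min}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\wind}{\operatorname{wind}}
\newcommand{\proofend}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{The Exact Worst-case Noise Threshold for Data-driven Linear Stabilization}
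\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robust fundamental lemma converts a level of persistency of excitation into a singular value bound on a data matrix. That bound contains a controllability constant which can be exponentially small, and it leaves open how much excitation control really needs. We answer this question for stabilization by linear time-invariant feedback from one record, with worst-case noise on inputs and outputs. Let $\alpha$ be the smallest singular value of the input Hankel matrix, $\varepsilon$ the spectral norm of the noise in the data Hankel matrix, and $\sin\theta$ a lower bound on the plant's optimal normalized coprime factor stability margin. The plant is stabilizable and detectable. Bounds on its order and on the rate of variation of its frequency response are known, and the order of excitation is large relative to these bounds. We prove that the critical value of $\varepsilon/\alpha$ is exactly $\sin(\theta/2)$ for two or more inputs, and exactly $\tan(\theta/2)$ for one input. It involves no controllability constant and no dimension factor. Below $\sin(\theta/2)$, an explicit construction gives a controller whose margin angle is within $2\arcsin(\varepsilon/\alpha)$ of optimal, up to a term that vanishes as the order of excitation grows. For two or more inputs, no method has a smaller worst-case loss.
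\end{abstract}

\end{frontmatter}

\section{Introduction}

By the fundamental lemma of \cite{W05}, one noise-free trajectory with a persistently exciting input determines a controllable linear time-invariant (LTI) system. \cite{C22} made this statement quantitative. They measure excitation by the smallest singular value $\alpha$ of an input Hankel matrix, and bound the smallest singular value of the input/state data matrix from below by a multiple of $\alpha$. Their simulations suggest that a larger $\alpha$ gives better control from noisy data. This raises the question of how large $\alpha$ has to be.

Later quantitative lemmas \citep{C23,B23} and experiment designs for noisy identification \citep{S26} retain a measure of controllability. \cite{P26a} compare short and long experiments for stabilization from noisy state data, with tolerances governed by the controllability matrix, and \cite{P26b} find exact noise limits for scalar systems. Controllability is, however, more than feedback needs. For noise-free state data, \cite{S25} show that prior knowledge of stabilizability permits stabilization from rank-deficient data.

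We show that for noisy input/output data the answer is set by a standard quantity of robust control, the optimal stability margin $\sin\theta$ of \cite{GM89} and \cite{GS90}. Consider stabilizable and detectable plants with at most $n$ states whose frequency response varies at rate at most $\tau$, and inputs that are exciting of an order $N$ large compared with $n\tau$. With noise level $\varepsilon$ and LTI controllers, we prove the following.
\begin{enumerate}[(a)]
\item An explicit construction attains the margin angle
\[
\theta-2\arcsin(\varepsilon/\alpha)-10\sqrt{n\tau/N}
\]
whenever this is positive (Theorem~\ref{thm:main}). The plant may be unstable and its initial state is arbitrary.
\item For two or more inputs, the loss $2\arcsin(\varepsilon/\alpha)$ is unavoidable in the worst case (Theorem~\ref{thm:lower}).
\item The worst-case threshold on $\varepsilon/\alpha$ for stabilization is $\sin(\theta/2)$ for two or more inputs and $\tan(\theta/2)$ for one input (Theorem~\ref{thm:threshold}).
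\end{enumerate}
To our knowledge these are the first exact noise thresholds of this kind for plants of arbitrary order. The starting point is a dimension count. With $m$ inputs, the trajectories of length $N$ form a space of dimension at most $mN+n$. Excitation alone locates $mN$ of these dimensions. Controllability concerns only the other $n$, and their effect disappears in an average over many neighbouring frequencies.

We use several classical ideas. The angle and winding number calculus is due to \cite{QD92} and \cite{V93}, and angles between finite-horizon behaviours appear in \cite{Pa22}. Testing a data subspace against sinusoids is the principle of MUSIC \citep{Sc86}. Smoothing followed by Nehari approximation is the two-stage scheme of worst-case identification \citep{H91}. \cite{DV04} treat identification in the $\nu$-gap metric from frequency response samples, and \cite{T93} give asymptotic results that include unstable plants.

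Section~\ref{sec:problem} poses the problem and Section~\ref{sec:main} solves it. Section~\ref{sec:example} applies the solution to state data with process noise, and Section~\ref{sec:conclusion} lists what remains open.

\textit{Notation}: Norms are Euclidean or spectral, and $\|\cdot\|_\infty$ is the supremum on the unit circle. We write $M^*$, $M^\dagger$ and $\otimes$ for the adjoint, pseudoinverse and Kronecker product, and $e_j$ for a coordinate vector. For a sequence $w(0),\dots,w(T-1)$, the Hankel matrix $\hankel{N}(w)$ has as columns the stacked windows $(w(t),\dots,w(t+N-1))$, $0\le t\le T-N$. Subspaces are complex, and $\Pi_\V$ is the orthogonal projector onto $\V$. For subspaces of equal dimension, $\angle(\V,\V')$ is the largest principal angle, so that
\[
\sin\angle(\V,\V')=\|\Pi_\V-\Pi_{\V'}\|=\max_{v\in\V,\,\|v\|=1}\operatorname{dist}(v,\V').
\]
The smallest principal angle is $\amin$. By the triangle inequality for angles between lines, $\angle$ is a metric and
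\begin{equation}\label{eq:triangle}
\amin(\V',\W)\ge\amin(\V,\W)-\angle(\V,\V').
\end{equation}

\section{Problem Statement}\label{sec:problem}

A \emph{plant} is a stabilizable and detectable system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t)+Du(t),
\end{equation}
with $u(t)\in\real^m$ and $y(t)\in\real^p$. Put $q=m+p$. We write $P$ for both the plant and its transfer matrix. A \emph{record} is a finite real sequence $w=(u,y)$, which need not satisfy~\eqref{eq:sys}. The following definition and theorem are from \cite{C22}.

\begin{definition}
Let $\alpha>0$. An input $u$ is $\alpha$-persistently exciting of order $N$ if $\hankel{N}(u)\hankel{N}(u)^\top\succeq\alpha^2I$.
\end{definition}

\begin{theorem}\label{thm:source}
For each controllable pair $(A,B)$ with $n$ states there is $\rho>0$ with the following property. On every noise-free trajectory whose input is $\alpha$-persistently exciting of order $n+1$, the matrix with columns $(x(t),u(t))$ has smallest singular value at least $\alpha\rho/\sqrt{n+1}$.
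\end{theorem}

Any bound of this form can be very weak for a plant that is easy to control.

\begin{example}\label{ex:chain}
Let $n\ge3$, $y=x$, $x(0)=0$, and
\begin{align*}
x_1(t+1)&=2x_1(t)+u(t),\qquad x_2(t+1)=u(t),\\
x_j(t+1)&=\tfrac12x_{j-1}(t),\qquad 3\le j\le n.
\end{align*}
A unit pulse in the middle of $2N-1$ samples is $1$-persistently exciting of order $N$. It reaches $x_n$ with size $2^{2-n}$, so $\rho\le2^{2-n}\sqrt{n+1}$. One disturbance pulse of size $2^{2-n}$ keeps $x_n$ at zero and makes the data matrix singular. Yet $u=-2x_1$ stabilizes the plant for every $n$.\hfill$\bullet$
\end{example}

Some prior knowledge is indispensable here, since the disturbed record also fits a system in which $x_n$ is an unstable uncontrollable mode. Our prior is that the plant admits some controller with a given margin.

We recall the relevant notions \citep{Vi85,V93}. Transfer matrices are real rational functions of $\lambda=1/z$, and frequency $\omega$ corresponds to $\lambda=e^{-i\omega}$. \emph{Stable} means free of poles in the closed disc $|\lambda|\le1$. A \emph{controller} is a proper transfer matrix $K$, connected by $u=Ky$. The graphs
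\[
\V_P(\omega)=\{(u,Pu)\},\qquad \W_K(\omega)=\{(Ky,y)\}
\]
are subspaces of $\complex^q$, defined at poles by continuity. Coprime factorization provides stable matrices $G,R,\Psi,\Gamma$, of full rank on the closed disc and of sizes $q\times m$, $p\times q$, $q\times p$, $m\times q$, with
\[
\V_P=\im G=\ker R,\qquad \W_K=\im\Psi=\ker\Gamma.
\]
We call them image and kernel \emph{symbols}. They can be \emph{normalized} to have orthonormal columns or rows on the circle. The controller stabilizes the plant if and only if $\det(\Gamma G)$, or equivalently $\det(R\Psi)$, has no zero in the closed disc. In that case the \emph{margin} is
\[
\theta(P,K)\defeq\min_\omega\amin(\V_P(\omega),\W_K(\omega)),
\]
and it satisfies
\begin{equation}\label{eq:margin}
\frac1{\sin\theta(P,K)}=\left\|\begin{bmatrix}I\\P\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}I&-K\end{bmatrix}\right\|_\infty.
\end{equation}
Otherwise $\theta(P,K)\defeq0$. Put $\theta(P)\defeq\sup_K\theta(P,K)$.

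Let $\tau(P)$ be the Lipschitz constant of $\omega\mapsto\V_P(\omega)$ in the metric $\angle$. This is a time scale of the plant, and it is finite even when $P$ has poles on the circle. For $n\ge1$ and $\tau\ge1$, let $\mathcal P(n,\tau,\theta)$ be the set of plants with at most $n$ states, $\tau(P)\le\tau$ and $\theta(P)\ge\theta$.

Finally, let $\B_P\subseteq\complex^N\otimes\complex^q$ be the space of input/output trajectories of~\eqref{eq:sys} of length $N$, with free initial state. The \emph{noise level} of a record relative to $P$ is
\[
\varepsilon_P\defeq\|(I-\Pi_{\B_P})\hankel{N}(w)\|.
\]
If $w-e$ is a trajectory, then $\varepsilon_P\le\|\hankel{N}(e)\|$. This covers input disturbances and measurement noise. Process noise is treated in Section~\ref{sec:example}.

\begin{problem}\label{prob:main}
Fix $m$, $p$ and $\theta\in(0,\pi/2)$. Call $\nu\ge0$ \emph{tolerable} if for all $n,\tau$ there is an $N$ with the following property. For every $\alpha>0$ and every record whose input is $\alpha$-persistently exciting of order $N$, one controller stabilizes all $P\in\mathcal P(n,\tau,\theta)$ with $\varepsilon_P\le\nu\alpha$. Find the supremum $\nu^\star$ of the tolerable ratios.
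\end{problem}

\section{Main Results}\label{sec:main}

\subsection{A controller from noisy data}

We need three lemmas. Put
\[
f(\omega)\defeq N^{-1/2}(1,e^{i\omega},\dots,e^{i(N-1)\omega})^\top.
\]
A \emph{grid} is a set of $N$ frequencies $\omega_j$ with spacing $2\pi/N$. On any grid the vectors $f(\omega_j)$ are orthonormal.

\begin{lemma}\label{lem:grid}
Let $P$ have at most $n$ states. On every grid,
\[
\B_P^\circ\defeq\bigoplus_{j=1}^N f(\omega_j)\otimes\V_P(\omega_j)
\]
is a subspace of $\B_P$ of dimension $mN$ and codimension at most $n$.
\end{lemma}
\begin{pf}
If $e^{i\omega}$ is not an eigenvalue of $A$, the state $x(t)=e^{i\omega t}(e^{i\omega}I-A)^{-1}Bu$ shows that $f(\omega)\otimes\V_P(\omega)\subseteq\B_P$. The inclusion extends to all $\omega$ by continuity. A trajectory is determined by its input and initial state, so $\dim\B_P\le mN+n$.\proofend
\end{pf}

Write $J_\V\defeq2\Pi_\V-I$. Since $\|J_\V J_{\V'}-I\|=2\|\Pi_\V-\Pi_{\V'}\|$, the following are equivalent for $\beta<\pi/2$:
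\begin{equation}\label{eq:arc}
\begin{gathered}
\dim\V=\dim\V'\text{ and }\angle(\V,\V')\le\beta;\\
\text{all eigenvalues $\mu$ of $J_\V J_{\V'}$ have }|\arg\mu|\le2\beta.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sector}
Let $F$ be Hermitian and $\beta<\pi/4$. Suppose that for all unit vectors $v$, the number $v^*J_\V Fv$ lies in the sector $\{z\ne0:|\arg z|\le2\beta\}$. Then the positive spectral subspace $\hat\V$ of $F$ has the dimension of $\V$, and $\angle(\V,\hat\V)\le\beta$.
\end{lemma}
\begin{pf}
The matrix $F$ is invertible, so $F=J_{\hat\V}|F|$ with $|F|\succ0$. If $J_{\hat\V}J_\V v=\mu v$ and $\|v\|=1$, then $v^*J_\V Fv=\bar\mu\,v^*|F|v$. Hence $|\arg\mu|\le2\beta$, and \eqref{eq:arc} applies.\proofend
\end{pf}

The next lemma is the homotopy argument behind the metric of \cite{V93}. Here $\wind$ is the winding number as $\lambda$ traverses the circle counterclockwise. For a stable function it counts the zeros in the disc.

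\begin{lemma}\label{lem:wind}
Let $G,G'$ be image symbols of $P,P'$, and let $\Gamma$ be a stable $m\times q$ matrix. If $\angle(\V_P,\V_{P'})<\amin(\V_P,\ker\Gamma)$ at every frequency, then the determinants below do not vanish on the circle, and
\[
\wind\det(\Gamma G')=\wind\det(\Gamma G)+\wind\det(G^*G').
\]
\end{lemma}
\begin{pf}
Let $\Pi=G(G^*G)^{-1}G^*$ and $G_t=\Pi G'+t(I-\Pi)G'$ for $0\le t\le1$. For $v\neq0$, the vector $G_tv$ is nonzero and makes an angle of at most $\angle(\V_P,\V_{P'})$ with $\V_P$. It is therefore not in $\ker\Gamma$. Thus $\Gamma G_t$ is a homotopy of invertible matrices from $(\Gamma G)(G^*G)^{-1}(G^*G')$ to $\Gamma G'$. The claim follows because $\det(G^*G)>0$.\proofend
\end{pf}

We also use the Adamjan--Arov--Krein theorem in the constructive form of \cite{G84}. For a real rational matrix $X$ without poles on the circle, let $d(X)$ be the number of its poles in the disc, counted by McMillan degree. Let $\Phi$ be such a matrix. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of its unstable part, continued by zeros. Then
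\begin{equation}\label{eq:aak}
\min_{d(X)\le d}\|\Phi+X\|_\infty=\sigma_{d+1},
\end{equation}
and a minimizer is given by state-space formulas.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\tau\ge1$, $\varphi\ge0$ and $N$ satisfy
\[
\delta\defeq\varphi+5\sqrt{n\tau/N}<\pi/4.
\]
Let the input of a record be $\alpha$-persistently exciting of order $N$. Call a plant \emph{consistent} if it has at most $n$ states, $\tau(P)\le\tau$ and $\varepsilon_P\le\alpha\sin\varphi$, and suppose one exists. From the record and $N,n,\tau,\varphi$ alone, the construction below yields a model $\hat P$ and a controller $K$ such that, for every consistent $P$:
\begin{enumerate}[(i)]
\item $\angle(\V_P(\omega),\V_{\hat P}(\omega))\le\delta$ for all $\omega$;
\item if $\theta(P)>2\delta$, then $K$ stabilizes $P$ and
\[
\theta(P,K)\ge\theta(P)-2\delta.
\]
\end{enumerate}
\end{theorem}
\begin{pf}
Fix a consistent $P$. Put $s=\sqrt{n\tau/N}<\pi/20$ and $k=\lceil\sqrt{nN/(2\tau)}\,\rceil\le N$.

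\emph{Step 1: least squares.} Let
\[
\Ss\defeq\im\big(\hankel{N}(w)\hankel{N}(u)^\dagger\big).
\]
The input part of $v=\hankel{N}(w)\hankel{N}(u)^\dagger a$ is $a$. Hence $\dim\Ss=mN$, and
\[
\operatorname{dist}(v,\B_P)\le\varepsilon_P\|a\|/\alpha\le\|v\|\sin\varphi.
\]
So $\Ss'=\Pi_{\B_P}\Ss$ has dimension $mN$, and $\angle(\Ss,\Ss')\le\varphi$. Let $Q$ be the direct rotation from $\Ss'$ to $\Ss$ \citep{DK70}. It rotates each plane spanned by a pair of principal vectors through the principal angle, and fixes the orthogonal complement of these planes. It is unitary and turns no vector by more than $\varphi$.

\emph{Step 2: averaging.} Given $\omega$, take the grid $\omega_j=\omega+\pi(2j-k-1)/N$, $1\le j\le N$. For a $qN\times qN$ matrix $M$, put
\[
\operatorname{av}(M)=\frac1k\sum_{j=1}^k(f(\omega_j)\otimes I_q)^*M(f(\omega_j)\otimes I_q).
\]
Define $F(\omega)\defeq\operatorname{av}(J_\Ss)$, and let $\hat\V(\omega)$ be its positive spectral subspace. Both are computed from the data. We show that $\hat\V(\omega)$ is close to $\V\defeq\V_P(\omega)$.

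Let $\Ss''=Q\B_P^\circ$. Then
\[
\Pi_\Ss-\Pi_{\Ss''}=Q(\Pi_{\B_P}-\Pi_{\B_P^\circ})Q^*-Q(\Pi_{\B_P}-\Pi_{\Ss'})Q^*.
\]
By Lemma~\ref{lem:grid}, both terms are orthogonal projectors of rank at most $n$. Any such projector $\Pi$ satisfies $0\preceq\operatorname{av}(\Pi)\preceq(n/k)I$, because the vectors $f(\omega_j)\otimes v$ are orthonormal when $\|v\|=1$. Therefore
\begin{equation}\label{eq:lowrank}
\|F(\omega)-\operatorname{av}(J_{\Ss''})\|\le r\defeq2n/k\le2\sqrt2\,s<0.45.
\end{equation}

Obtain $\B'$ from $\B_P^\circ$ by replacing $\V_P(\omega_j)$ with $\V$ for $j\le k$. For these $j$ we have $|\omega_j-\omega|\le\pi(k-1)/N$. Hence
\[
\angle(\B',\Ss'')\le\varphi+\pi\tau(k-1)/N\le\psi\defeq\varphi+\pi s/\sqrt2.
\]
Moreover $J_{\B'}(f(\omega_j)\otimes v)=f(\omega_j)\otimes J_\V v$ for $j\le k$, so that
\[
J_\V\operatorname{av}(J_{\Ss''})=\operatorname{av}(J_{\B'}J_{\Ss''}).
\]
By \eqref{eq:arc}, the unitary matrix $J_{\B'}J_{\Ss''}$ has its spectrum in the arc $\{e^{it}:|t|\le2\psi\}$. By \eqref{eq:lowrank}, for each unit vector $v$ the number $v^*J_\V F(\omega)v$ is thus a convex combination of points $e^{it}+z$ with $|t|\le2\psi$ and $|z|\le r$. These points are nonzero, and their arguments have modulus at most
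\begin{equation}\label{eq:sector}
2\psi+\arcsin r\le2\varphi+2\sqrt2\,\pi s\le2\varphi+9s<\pi/2-s.
\end{equation}
The corresponding sector is convex. Lemma~\ref{lem:sector} now gives $\dim\hat\V(\omega)=m$ and
\begin{equation}\label{eq:Vhat}
\angle(\V_P(\omega),\hat\V(\omega))\le\varphi+4.5s.
\end{equation}
By \eqref{eq:lowrank} and \eqref{eq:sector} we also have $\|F(\omega)v\|\ge\cos2\psi-r\ge\sin(s+\arcsin r)-r\ge s/2$.

\emph{Step 3: a rational model.} The function $F$ is a trigonometric polynomial of degree less than $N$, with $\|F\|\le1$ and $F(-\omega)=\overline{F(\omega)}$. Bernstein's inequality gives $\|F'\|\le N$. The eigenvalues of $F$ avoid $(-s/2,s/2)$, so $\hat\Pi=\Pi_{\hat\V}$ is smooth and $\|\hat\Pi'\|=O(N/s)$.

Transport a real orthonormal basis of $\hat\V(0)$ along $[0,\pi]$ by the equation $Y'=(\hat\Pi'\hat\Pi-\hat\Pi\hat\Pi')Y$. This gives an orthonormal basis $Y(\omega)$ of $\hat\V(\omega)$. Multiply it on the right by $e^{\omega\Omega}$, with $\Omega$ skew-Hermitian and $\|\Omega\|\le1$, so that $Y(\pi)$ becomes real. Extend it by $Y(-\omega)=\overline{Y(\omega)}$. The result is periodic, has Lipschitz constant $O(N/s)$, and has real Fourier coefficients.

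A Fej\'er mean of degree $O(N^2\log N)$ approximates $Y$ uniformly within $s/20$. Multiply this mean by a power of $\lambda$ to obtain a real polynomial matrix. Change its constant term by at most $s/20$, so that its top $m\times m$ block is invertible at $\lambda=0$. On the circle, its range is the graph of a proper transfer matrix $\hat P$, and it is within $\arcsin(s/10)\le s/5$ of $\hat\V$. By \eqref{eq:Vhat},
\begin{equation}\label{eq:model}
\angle(\V_P(\omega),\V_{\hat P}(\omega))\le\delta'\defeq\varphi+4.7s\quad\text{for all }\omega.
\end{equation}
This proves (i).

\emph{Step 4: the controller.} The model may have the wrong number of unstable poles, so a controller that stabilizes $\hat P$ need not stabilize $P$. We instead minimize the number of unstable closed-loop poles on $\hat P$, subject to an angle constraint.

Let $\hat G,\hat R$ be normalized symbols of $\hat P$, and let $\Gamma_0$ be stable with $\Gamma_0\hat G=I$. Then $[\hat G\ \ \hat R^*]$ is unitary on the circle, and the matrix obtained by stacking $\Gamma_0$ on $\hat R$ has a stable inverse. Put $\Phi=\Gamma_0\hat R^*$. Given $X$ without poles on the circle, take a coprime factorization $X=X_2^{-1}X_1$ into stable matrices and set
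\[
\Gamma_X=X_2\Gamma_0+X_1\hat R=X_2\big(\hat G^*+(\Phi+X)\hat R\big).
\]
Then $\wind\det(\Gamma_X\hat G)=\wind\det X_2=d(X)$. The kernel of $\Gamma_X$ is the range of $\hat R^*-\hat G(\Phi+X)$, so at each frequency
\begin{equation}\label{eq:cot}
\cot\amin(\V_{\hat P},\ker\Gamma_X)=\|\Phi+X\|.
\end{equation}
Call $X$ \emph{feasible} if $\|\Phi+X\|_\infty<\cot\delta'$. Let $d\ge0$ be the least integer with $\sigma_{d+1}<\cot\delta'$, and let $\hat X$ attain \eqref{eq:aak}. Then $\hat X$ is feasible, and $d(\hat X)=d$ is the least value of $d(X)$ over feasible $X$. This choice does not involve $P$.

Let $G$ be an image symbol of $P$, and put $d_P=-\wind\det(\hat G^*G)$. For feasible $X$, Lemma~\ref{lem:wind} applies by \eqref{eq:model} and \eqref{eq:cot}. It shows that $\det(\Gamma_XG)$ has exactly $d(X)-d_P$ zeros in the closed disc. In particular $d\ge d_P$.

Now assume $\theta(P)>2\delta$, and take any $K_0$ with $\theta(P,K_0)>2\delta'$. By \eqref{eq:triangle}, at all frequencies
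\[
\amin(\V_{\hat P},\W_{K_0})\ge\theta(P,K_0)-\delta'>\delta'.
\]
A kernel symbol $\Gamma$ of $K_0$ can be written as $X_2\Gamma_0+X_1\hat R$ with $X_1,X_2$ stable and coprime. Here $X_2=\Gamma\hat G$ is invertible on the circle. So $\Gamma=\Gamma_X$ for a feasible $X$ with $\|\Phi+X\|_\infty\le\cot(\theta(P,K_0)-\delta')$. Since $K_0$ stabilizes $P$, we have $d(X)=d_P$. It follows that $d=d_P$ and, on optimizing over $K_0$, that
\[
\|\Phi+\hat X\|_\infty\le\cot(\theta(P)-\delta').
\]
Consequently $\det(\Gamma_{\hat X}G)$ has no zero in the closed disc. By \eqref{eq:cot} and \eqref{eq:triangle},
\[
\amin(\V_P,\ker\Gamma_{\hat X})\ge\theta(P)-2\delta'=\theta(P)-2\delta+0.6s.
\]

It remains to ensure properness. Choose $t_0>0$ so that the kernel of $\Gamma_{\hat X}+t[I\ \ 0]$ stays within $0.6s$ of $\ker\Gamma_{\hat X}$ on the circle for $0\le t\le t_0$, and so that its first block is invertible at $\lambda=0$ for $t=t_0$. No zero of the closed-loop determinant crosses the circle during this change. The final matrix is thus a kernel symbol of a controller $K$ that satisfies (ii).\proofend
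\end{pf}

The construction needs no stabilizing controller to start from and no count of the unstable poles. The equality $d=d_P$ recovers the missing winding number from the data.

\subsection{The loss cannot be reduced}

We first produce records that fit several plants at once. In this subsection, transfer matrices are given minimal realizations.

\begin{lemma}\label{lem:data}
Let $P_*$ be a transfer matrix without poles on the circle. Let $\F$ be a finite set of plants such that, for all $P\in\F$,
\[
E_P\defeq(I-\Pi_{\V_P})\begin{bmatrix}I\\P_*\end{bmatrix}\quad\text{satisfies}\quad\|E_P\|_\infty<\nu.
\]
Then for every $N$ there is a record whose input is $1$-persistently exciting of order $N$ and which has $\varepsilon_P\le\nu$ for all $P\in\F$.
\end{lemma}
\begin{pf}
Let $L=N+2l$. Define $u$ on $\mathbb Z$ by $u(jL)=e_j$ for $1\le j\le m$, and by zero elsewhere. Let $y$ be the convolution of $u$ with the Fourier coefficients of $P_*$. Record $w=(u,y)$ for $0\le t<(m+1)L$. The rows of $\hankel{N}(u)$ are distinct coordinate vectors, so $\alpha=1$.

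Fix $P\in\F$. Let $e$ be the convolution of $u$ with the Fourier coefficients $E_i$ of $E_P$, which are real and summable. The Fourier transform of $w-e$ takes values in $\V_P(\omega)$. Thus $w-e$ is a superposition of sinusoidal trajectories of $P$, and $\varepsilon_P\le\|\hankel{N}(e)\|$.

For a unit vector $g$, put $v(t)=\sum_ig_iu(t+i)$. Then $\hankel{N}(e)g$ is the restriction to $[0,N-1]$ of the convolution of $v$ with $(E_i)$. The $j$th channel of $v(t)$ is $g_{jL-t}$. Hence $v$ has norm at most $1$ on $[-l,N-1+l]$, and at most $\sqrt m$ on $\mathbb Z$. Splitting $v$ at the ends of that interval gives
\[
\|\hankel{N}(e)\|\le\|E_P\|_\infty+\sqrt m\sum_{|i|>l}\|E_i\|.
\]
For large $l$ this is at most $\nu$ for every $P\in\F$.\proofend
\end{pf}

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,\pi/2)$. In each case below there are $n$, $\tau$ and a finite set $\F\subseteq\mathcal P(n,\tau,\theta)$ with the stated property. Moreover, for every $N$ some record has a $1$-persistently exciting input of order $N$ and $\varepsilon_P\le\nu$ for all $P\in\F$.
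\begin{enumerate}[(i)]
\item Let $m\ge2$, $\eta>0$, and $\nu=\sin\varphi$ with $0<2\varphi\le\theta$. Every controller $K$ has $\theta(P,K)\le\theta-2\varphi+\eta$ for some $P\in\F$.
\item Let $m\ge2$ and $\nu>\sin(\theta/2)$. No controller stabilizes all of $\F$.
\item Let $m=1$ and $\nu>\tan(\theta/2)$. No controller stabilizes all of $\F$.
\end{enumerate}
\end{theorem}
\begin{pf}
It suffices to treat $p=1$ and $m\le2$. Indeed, padding $P$ and $P_*$ with zero rows and columns preserves $\|E_P\|_\infty$ and does not decrease $\theta(P)$. If a controller stabilizes the padded plant, then its leading block stabilizes $P$ with no smaller margin, since its matrix in \eqref{eq:margin} is a submatrix of the padded one. Suitable $n$ and $\tau$ exist because $\F$ will be finite.

Choose $\theta_0\in(\theta,\pi/2)$ and $\theta_1\in[0,\theta_0)$ as follows. In (i), require $\theta_0-\theta_1<2\varphi$ and $0<\theta_1<\theta-2\varphi+\eta$. In (ii), require $\theta_1=0$ and $\sin(\theta_0/2)<\nu$. In (iii), require $\theta_1=0$ and $\tan(\theta_0/2)<\nu$. Let $\kappa>0$ be small. The constants in $O(\kappa)$ depend only on $\theta_0$ and $\theta_1$.

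We use the variable $\zeta=(2\lambda-1)/(2-\lambda)$, which preserves the disc and the segment $[-1,1]$. There is a real polynomial $g$ with $g(0)=0$ and $g(1)=1$ that maps the closed disc to within $\kappa$ of $[0,1]$. To see this, note that $1-(1-\zeta)^\beta$ maps the disc to within $O(\beta)$ of $[0,1]$ as $\beta\downarrow0$. Its Taylor coefficients are nonnegative and sum to one. Truncate the series and divide by the value at $1$.

For a real polynomial $h(\zeta)$ that maps the closed disc to within $\kappa$ of $[0,1]$, define
\begin{gather*}
(a,b)=(1-h)(\sin\theta_0,\cos\theta_0)+h(\sin\theta_1,\cos\theta_1),\\
P_h=\kappa^{-1}\begin{bmatrix}a/\zeta&b\end{bmatrix},\qquad R_h=\begin{bmatrix}a&\zeta b&-\kappa\zeta\end{bmatrix}.
\end{gather*}
The plant $P_h$ is proper, and $R_h$ is a kernel symbol when $a(0)\ne0$. The pair $(a,b)$ stays within $O(\kappa)$ of a fixed chord of the real unit circle, and this chord avoids the origin.

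\emph{Consistency.} Take $P_*=P_{1/2}$, which corresponds to the midpoint $(a_*,b_*)$ of the chord. This midpoint is the foot of the perpendicular from the origin. Hence, on the circle,
\begin{align*}
\|E_{P_h}\|&=\frac{\|P_h-P_*\|}{\sqrt{1+\|P_h\|^2}}\le\frac{\|(a,b)-(a_*,b_*)\|}{\|(a,b)\|}\\
&\le\sin\frac{\theta_0-\theta_1}2+O(\kappa).
\end{align*}
In (i) and (ii) this is less than $\nu$, so Lemma~\ref{lem:data} applies to any finite set of plants $P_h$.

\emph{Margins.} If $h(0)=0$, then
\[
\Psi_h=\Big(a\sin\theta_0+b\cos\theta_0,\ \frac{b\sin\theta_0-a\cos\theta_0}{\zeta},\ \kappa\Big)^\top
\]
is stable and is an image symbol of a controller. We have
\[
R_h\Psi_h=(a^2+b^2)\sin\theta_0-\kappa^2\zeta.
\]
On the closed disc $a^2+b^2=|a|^2+|b|^2+O(\kappa)$, so $R_h\Psi_h$ has no zero there. On the circle $\|R_h\|^2=\|\Psi_h\|^2=|a|^2+|b|^2+\kappa^2$. Therefore
\begin{equation}\label{eq:goodmargin}
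\sin\theta(P_h)\ge\min_{|\zeta|=1}\frac{|R_h\Psi_h|}{\|R_h\|\|\Psi_h\|}\ge\sin\theta_0-O(\kappa)>\sin\theta.
\end{equation}

\emph{Case (i).} By Dirichlet's approximation theorem there is $j_0$ such that every $\zeta$ on the circle has $|g(\zeta^j)-1|\le\kappa$ for some $1\le j\le j_0$. Let $\F$ consist of the $P_h$ with $h=t\,g(\zeta^j)$, where $1\le j\le j_0$ and $t$ runs through a finite $\kappa$-net of $[0,1]$ containing $0$. For every constant $t\in[0,1]$ and every frequency, some member of $\F$ then has its graph within $O(\kappa)$ of $\V_{P_t}$ at that frequency.

Suppose that $K$, with image symbol $\Psi$, has margin at least $\mu\defeq\theta-2\varphi+\eta$ on all of $\F$. By \eqref{eq:triangle},
\[
\amin(\V_{P_t},\W_K)\ge\mu-O(\kappa)>\theta_1
\]
for all $t\in[0,1]$ and all frequencies. In particular $R_t\Psi$ never vanishes on the circle. It has no zero in the disc for $t=0$, and hence none for $t=1$. The stable function $\Psi/(R_1\Psi)$ has norm at least $1/\|R_1(0)\|=1/\sin\theta_1$ at $\zeta=0$. By the maximum principle the same bound holds at some point of the circle, where $\|R_1\|\ge1$. At that point $\amin(\V_{P_1},\W_K)\le\theta_1$, a contradiction.

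\emph{Case (ii).} Let $\F$ consist of $P_h$ with $h=g(\zeta^2)$ and the static plant $P_1=\kappa^{-1}[0\ \ 1]$. The latter has margin $\pi/2$, attained by $K=-P_1^\top$, and has kernel symbol $R'=[0\ \ 1\ \ {-\kappa}]$. At $\zeta=\pm1$ we have $R_h=\pm R'$. If a controller with image symbol $\Psi$ stabilized both plants, the real function $R_h\Psi/(R'\Psi)$ would be continuous and nonzero on $[-1,1]$, with values $\pm1$ at the ends. This is impossible. The obstruction is the parity interlacing condition of \cite{Y74}.

\emph{Case (iii).} With the same $h$, let $\F$ consist of the zero plant and $P=a/(\zeta b)$. Their kernel symbols $R'=[0\ \ {-1}]$ and $R=[a\ \ {-\zeta b}]$ again satisfy $R=\pm R'$ at $\zeta=\pm1$. So no controller stabilizes both. The zero plant has margin $\pi/2$. For $P$, take the first two entries of $\Psi_h$, change the sign of the second, and add to it a constant of size at most $\kappa$ to ensure properness. The calculation leading to \eqref{eq:goodmargin} gives $\theta(P)>\theta$.

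Finally let $P_*=P\cos\theta_0/(1+\cos\theta_0)$. On the circle $|P|\le\tan\theta_0+O(\kappa)$. Hence $|P_*|$ and $|P-P_*|/\sqrt{1+|P|^2}$ are both at most $\tan(\theta_0/2)+O(\kappa)<\nu$, and Lemma~\ref{lem:data} applies.\proofend
\end{pf}

\subsection{The threshold}

The two theorems settle Problem~\ref{prob:main} for $m\ge2$. With one input, slightly more noise can be tolerated by reducing the gain of the controller.

\begin{theorem}\label{thm:threshold}
For every $p\ge1$ and $\theta\in(0,\pi/2)$,
\[
\nu^\star=\begin{cases}\sin(\theta/2),&m\ge2,\\ \tan(\theta/2),&m=1.\end{cases}
\]
For $\nu<\nu^\star$, every order $N\ge C_0n\tau$ suffices, where $C_0$ depends only on $\nu$ and $\theta$.
\end{theorem}
\begin{pf}
Theorem~\ref{thm:lower} gives both upper bounds. Theorem~\ref{thm:main} with $\varphi=\arcsin\nu$ covers all $\nu<\sin(\theta/2)$. It remains to treat $m=1$ and $\nu<\tan(\theta/2)$.

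Choose $\theta'\in(0,\theta)$ and an integer $k\ge1$ with $(1+1/k)\nu\le\nu'\defeq\tan(\theta'/2)$. Put $c=\cos\theta'$, so that $\nu'^2=(1-c)/(1+c)$. Let $P_1,P_2\in\mathcal P(n,\tau,\theta)$ both have noise level at most $\nu\alpha$. Away from poles, $\V_{P_i}(\omega)^\perp$ consists of the vectors $r_i=(-P_i^*y,y)$ with $y\in\complex^p$. Call $\omega$ \emph{good} if it is a pole of neither plant and
\begin{equation}\label{eq:good}
\|r_1-r_2\|\le\nu'(\|r_1\|+\|r_2\|)\quad\text{for all }y.
\end{equation}

\emph{All but $2n(k+1)$ points of any grid are good.} At most $2n$ points are poles. Suppose that more than $2nk$ other points $\omega_j$ violate \eqref{eq:good}. At each of them choose a violating pair with $\|r_{1j}\|+\|r_{2j}\|=1$. For some $2n+1$ of these points, the numbers $\|r_{1j}\|$ lie in a common interval of length $1/k$. Form
\[
v_i=\sum_jt_j\,f(\omega_j)\otimes r_{ij},\qquad i=1,2,
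\]
with the sum over those points. Each $v_i$ is orthogonal to $\B_{P_i}^\circ$. By Lemma~\ref{lem:grid}, at most $2n$ linear conditions on $t$ make $v_i\perp\B_{P_i}$ for both $i$. Take a unit vector $t$ that satisfies them. Then $\|v_1\|+\|v_2\|\le1+1/k$. The difference $v_1-v_2$ has zero output part and norm greater than $\nu'$. Thus
\[
\alpha\nu'<\|(v_1-v_2)^*\hankel{N}(w)\|\le\nu\alpha(1+1/k),
\]
a contradiction.

\emph{The plants $P_1$ and $cP_2$ are close.} At a good frequency take $\|y\|=1$. Put $a_i=P_i^*y\in\complex$ and $b_i=\sqrt{1+|a_i|^2}$. Inequality \eqref{eq:good} reads
\[
2\operatorname{Re}(\bar a_1a_2)\ge b_1^2+b_2^2-2-\nu'^2(b_1+b_2)^2.
\]
Substituting this bound and collecting terms gives
\begin{align*}
&|1+c\bar a_1a_2|^2-c^2b_1^2(1+c^2|a_2|^2)\\
&\ge\nu'^2\Big[(1-cb_1b_2)^2+c^2|a_2|^2\big(1+(2c+c^2)b_1^2\big)\Big]\ge0.
\end{align*}
So the lines through $(-a_1,y)$ and $(-ca_2,y)$ make an angle of at most $\theta'$. As $y$ is arbitrary and $\angle$ is preserved under orthogonal complements, $\angle(\V_{P_1},\V_{cP_2})\le\theta'$ at every good frequency.

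Let $\Lambda=\operatorname{diag}(1,cI_p)$. Then $\V_{cP_2}=\Lambda\V_{P_2}$, and $\Lambda$ multiplies sines of angles by at most $1/c$. Hence $\tau(cP_2)\le\tau/c$. If $N>2n(k+1)$, every frequency is within $2\pi n(k+1)/N$ of a good one. Therefore, at all frequencies,
\[
\angle(\V_{P_1},\V_{cP_2})\le\theta''\defeq\theta'+2\pi(k+1)(1+1/c)\frac{n\tau}N.
\]
For a suitable $C_0$ we have $\theta''<\theta$. The same bound holds with $P_1$ and $P_2$ exchanged.

\emph{A common controller.} Fix $P_1$ and a controller $K$ with $\theta(P_1,K)>\theta''$. Let $\Gamma$ be a kernel symbol of $K$, and let $G_i$ be image symbols of $P_i$. By Lemma~\ref{lem:wind}, the function $\Gamma\Lambda G_2$ has $\wind(G_1^*\Lambda G_2)$ zeros in the closed disc. This winding number is therefore nonnegative. Exchanging the plants shows that the conjugate function $G_2^*\Lambda G_1$ also has nonnegative winding number. So both are zero. Since $\Gamma\Lambda$ is a kernel symbol of $cK$, the controller $cK$ stabilizes $P_2$. It does not depend on $P_2$, which completes the proof.\proofend
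\end{pf}

For $m=1$ and $\sin(\theta/2)\le\nu<\tan(\theta/2)$, this proof starts from a plant in $\mathcal P(n,\tau,\theta)$ that fits the record. We do not give an efficient way to find one.

\section{Example}\label{sec:example}

We return to the setting of \cite{C22}, with measured states and process noise:
\begin{equation}\label{eq:state}
x(t+1)=Ax(t)+Bu(t)+\xi(t),\qquad y(t)=x(t).
\end{equation}
Here a bound on one closed-loop gain, together with a bound on $\|[A\ \ B]\|$, supplies all the priors other than $n$.

\begin{corollary}\label{cor:state}
Let \eqref{eq:state} have $n$ states and let $1+\|[A\ \ B]\|\le\ell$. Suppose that some unknown gain $K_0$ makes $A+BK_0$ Schur and gives $\|Z\|_\infty\le\gamma$, where
\[
Z(z)=\begin{bmatrix}K_0\\I\end{bmatrix}(zI-A-BK_0)^{-1}.
\]
Let $u$ be $\alpha$-persistently exciting of order $N$, with
\[
\alpha\ge8\gamma^2\ell\,\|\hankel{N}(\xi)\|,\qquad N\ge1600\,n\gamma^3\ell^2.
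\]
Then Theorem~\ref{thm:main}, with $\tau=\gamma$ and $\sin\varphi=1/(8\gamma\ell)$, yields a stabilizing dynamic controller with $\theta(P,K)\ge\theta(P)/2$.
\end{corollary}
\begin{pf}
Let $M(z)=[-B\ \ zI-A]$. On the circle, $MZ=I$, $\|M\|\le\ell$ and $\ker M=\V_P$. Hence $\operatorname{dist}(v,\V_P)\le\|ZMv\|\le\gamma\|Mv\|$ for all $v$. Applied to $v\in\V_P(\omega')$, this gives $\sin\angle(\V_P(\omega),\V_P(\omega'))\le\gamma|\omega-\omega'|$. Subdividing the interval shows $\tau(P)\le\gamma$. The first nonzero impulse response coefficient of $Z$ shows $\gamma\ge1$.

For $v\in\W_{K_0}=\im Z$ we have $v=ZMv$, so $\|v\|\le\gamma\ell\operatorname{dist}(v,\V_P)$. Thus $\sin\theta(P)\ge1/(\gamma\ell)$.

From each window of the record, subtract the zero-state response of $Z$ to the corresponding window of $\xi$. What remains is a noise-free trajectory, so $\varepsilon_P\le\gamma\|\hankel{N}(\xi)\|\le\alpha\sin\varphi$. Both terms of $\delta$ are at most $\theta(P)/8$, and the claim follows.\proofend
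\end{pf}

In Example~\ref{ex:chain}, take $u=-2x_1$. At every frequency, $|x_1|\le\|\xi\|$, $|u|\le2\|\xi\|$, and the remaining states have norm at most $2\sqrt5\|\xi\|$. So $\gamma=5$ and $\ell=4$ are valid for all $n$. With $N=O(n)$, Corollary~\ref{cor:state} tolerates every disturbance with $\|\hankel{N}(\xi)\|\le\alpha/800$. By contrast, a disturbance with $\|\hankel{N}(\xi)\|\le2^{2-n}\alpha$ already defeats any method that requires the input/state data matrix to have full row rank.

\section{Conclusion}\label{sec:conclusion}

For long enough excitation, the worst-case noise level at which a record still yields a stabilizing LTI controller is determined by the level of excitation and the optimal stability margin. The critical ratio is $\sin(\theta/2)$ for several inputs and $\tan(\theta/2)$ for one. For several inputs, the best margin that can be guaranteed below the threshold is $\theta-2\arcsin(\varepsilon/\alpha)$, in the limit of large $N$ and in the worst case over $n$ and $\tau$.

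We have not optimized the term $\sqrt{n\tau/N}$ or the order of the controller, and we have not analysed the numerical conditioning of the construction. The best guaranteed margin for one input is also open, as is an efficient method that reaches $\tan(\theta/2)$.

\begin{thebibliography}{99}

\bibitem[Berberich et~al.(2023)]{B23}
Berberich, J., Iannelli, A., Padoan, A., Coulson, J., D\"orfler, F., and Allg\"ower, F. (2023). A quantitative and constructive proof of Willems' fundamental lemma and its implications. In \emph{American Control Conference}, 4155--4160.

\bibitem[Coulson et~al.(2022)]{C22}
Coulson, J., van Waarde, H., and D\"orfler, F. (2022). Robust fundamental lemma for data-driven control. arXiv:2205.06636.

\bibitem[Coulson et~al.(2023)]{C23}
Coulson, J., van Waarde, H.J., Lygeros, J., and D\"orfler, F. (2023). A quantitative notion of persistency of excitation and the robust fundamental lemma. \emph{IEEE Control Systems Letters}, 7, 1243--1248.

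\bibitem[Date and Vinnicombe(2004)]{DV04}
Date, P. and Vinnicombe, G. (2004). Algorithms for worst case identification in $H_\infty$ and in the $\nu$-gap metric. \emph{Automatica}, 40(6).

\bibitem[Davis and Kahan(1970)]{DK70}
Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7(1), 1--46.

\bibitem[Georgiou and Smith(1990)]{GS90}
Georgiou, T.T. and Smith, M.C. (1990). Optimal robustness in the gap metric. \emph{IEEE Transactions on Automatic Control}, 35(6), 673--686.

\bibitem[Glover(1984)]{G84}
Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{International Journal of Control}, 39(6), 1115--1193.

\bibitem[Glover and McFarlane(1989)]{GM89}
Glover, K. and McFarlane, D. (1989). Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. \emph{IEEE Transactions on Automatic Control}, 34(8), 821--830.

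\bibitem[Helmicki et~al.(1991)]{H91}
Helmicki, A.J., Jacobson, C.A., and Nett, C.N. (1991). Control oriented system identification: a worst-case/deterministic approach in $H_\infty$. \emph{IEEE Transactions on Automatic Control}, 36(10), 1163--1176.

\bibitem[Padoan et~al.(2022)]{Pa22}
Padoan, A., Coulson, J., van Waarde, H.J., Lygeros, J., and D\"orfler, F. (2022). Behavioral uncertainty quantification for data-driven control. arXiv:2204.02671.

\bibitem[Peregudin and Dinh(2026a)]{P26a}
Peregudin, A. and Dinh, N.T. (2026a). Minimal experiments for robust stabilization: information, spectral geometry, and duration. arXiv:2610.02187.

\bibitem[Peregudin and Dinh(2026b)]{P26b}
Peregudin, A. and Dinh, N.T. (2026b). Exact noise limits for bounded scalar stabilization experiments. arXiv:2609.39895.

\bibitem[Qiu and Davison(1992)]{QD92}
Qiu, L. and Davison, E.J. (1992). Pointwise gap metrics on transfer matrices. \emph{IEEE Transactions on Automatic Control}, 37(6), 741--758.

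\bibitem[Schmidt(1986)]{Sc86}
Schmidt, R.O. (1986). Multiple emitter location and signal parameter estimation. \emph{IEEE Transactions on Antennas and Propagation}, 34(3), 276--280.

\bibitem[Shakouri et~al.(2025)]{S25}
Shakouri, A., van Waarde, H.J., Baltussen, T.M.J.T., and Heemels, W.P.M.H. (2025). Data-driven stabilization using prior knowledge on stabilizability and controllability. arXiv:2510.25452.

\bibitem[Shakouri et~al.(2026)]{S26}
Shakouri, A., van Waarde, H.J., and Camlibel, M.K. (2026). Experiment design for set-membership identification: from prior knowledge to universal inputs. arXiv:2607.00844.

\bibitem[Tse et~al.(1993)]{T93}
Tse, D.N.C., Dahleh, M.A., and Tsitsiklis, J.N. (1993). Optimal asymptotic identification under bounded disturbances. \emph{IEEE Transactions on Automatic Control}, 38(8), 1176--1190.

\bibitem[Vidyasagar(1985)]{Vi85}
Vidyasagar, M. (1985). \emph{Control System Synthesis: A Factorization Approach}. MIT Press.

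\bibitem[Vinnicombe(1993)]{V93}
Vinnicombe, G. (1993). Frequency domain uncertainty and the graph topology. \emph{IEEE Transactions on Automatic Control}, 38(9), 1371--1383.

\bibitem[Willems et~al.(2005)]{W05}
Willems, J.C., Rapisarda, P., Markovsky, I., and De~Moor, B.L.M. (2005). A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4), 325--329.

\bibitem[Youla et~al.(1974)]{Y74}
Youla, D.C., Bongiorno, J.J., and Lu, C.N. (1974). Single-loop feedback-stabilization of linear multivariable dynamical plants. \emph{Automatica}, 10(2), 159--173.

\end{thebibliography}
\end{document}
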